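# How Many Scenarios Must Conditional Value-at-Risk Robust Optimization Discard?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional value at risk (CVaR) robust optimization minimizes the average of $M$ sampled costs after discarding the $r$ most favorable ones. Mitchell & Nguyen state that, for every $r\ge1$, its expected optimal value bounds the optimal value of the underlying stochastic program from above. We show that this statement is false, and we determine how large $r$ must be. Consider i.i.d. data and nonnegative convex costs in dimension $d$. Suppose that the excess cost of each decision over the optimal value $v^*$ has mean at least $v^*/K$ and $L_q$ norm at most $\kappa$ times its mean, where $1<q\le2$, $\kappa\ge8$ and $K\ge6$. Then the number of discards needed in the worst case is
$$\min\{M,\ \kappa M^{1/q}(d+\log K)^{1-1/q}\}$$
up to absolute constants. No Lipschitz, smoothness or compactness condition is imposed. We also obtain a finite-sample confidence bound and the leading term of the bias. For budget-constrained minimum variance portfolios with short sales and Wishart covariance estimates with $n$ degrees of freedom, the required number is exactly $\lfloor d/n\rfloor+1$ for all large $M$.

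*Keywords:* Robust optimization, conditional value at risk, sample average approximation, bias, portfolio optimization

## 1. Introduction

An investor who solves the problem of Markowitz (1952) with an estimated covariance matrix tends to underestimate the risk of the resulting portfolio. The same happens in any stochastic program (SP): the optimal value of the sample average approximation (SAA) is biased downward. It is therefore useful to have a companion problem, built from the same sample, whose bias points the other way.

Mitchell & Nguyen (n.d.) propose such a companion. Their discrete CVaR (DCVaR) problem evaluates a decision by the average of its $k$ largest costs among $M$ scenarios. Their main theoretical result, Proposition 6, states that for i.i.d. data the expected optimal value is at least the SP value whenever $k\le M-1$. Their Proposition 8 gives the rate $O(M^{-1/2})$ for the bias at $k=M-1$.

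The proof of their Proposition 6 equates the expected in-sample cost of the DCVaR solution with its expected cost on a fresh scenario. This step is invalid because the solution depends on the sample, and we show that the conclusion can fail for every $k$. Discarding favorable scenarios raises the objective, while optimizing over the sample lowers it. This paper finds the point at which the first effect overtakes the second.

### 1.1. Literature

The downward bias of SAA is classical (Mak et al. (1999)). One stream of research counters it with distributionally robust optimization. Lam & Zhou (2017) and Duchi et al. (2021) calibrate smooth divergence balls to obtain asymptotic confidence bounds on the optimal value. Duchi & Namkoong (2019) give finite-sample guarantees for $\chi^2$ balls under boundedness and complexity conditions on the loss class. Closest to our question, Tsang & Shehadeh (2024) show that some mixture of the SAA objective and a robust objective has an unbiased optimal value, and they study the asymptotic size of the mixing weight. Anderson & Philpott (2022) study CVaR robustification of quadratic problems, with a focus on the out-of-sample cost of the solution. We give a finite-sample threshold for the sign of the bias, together with a matching lower bound.

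A second stream derives finite-sample error bounds. Guigues et al. (2017) construct confidence bounds for convex programs under light-tail conditions. Feldman (2016) and Carmon et al. (2023) determine the sample complexity of SAA for convex Lipschitz costs up to logarithmic factors. For empirical CVaR minimization with bounded $q$-th moments, Mulumudi et al. (2026) obtain additive errors of order $(p\log M/M)^{1-1/q}$, where $p$ is a pseudo-dimension. Convex costs can have infinite pseudo-dimension already when $d=2$. Our bounds depend only on the dimension of the feasible set, contain no $\log M$ factor, and measure the error relative to the gap between the CVaR and SP values.

Several of our tools have antecedents. Moment ratios replace boundedness in the small-ball method of Mendelson (2015). The comparison of trimmed and truncated means follows Lugosi & Mendelson (2021). Shrinking a convex set toward an empirical optimizer and comparing volumes is the device of Blum & Kalai (1999). For Gaussian returns, the downward bias of the SAA portfolio variance is well known; see El Karoui (2010).

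### 1.2. Summary of main contributions

- We give a two-asset counterexample to the upper bound property for all $k$ (Proposition 1).
- For nonnegative convex costs under a tail condition and a margin condition, we prove the property once enough scenarios are discarded, and we determine the bias within any prescribed relative error (Theorem 5). The tail condition alone yields a confidence bound (Proposition 4).
- Under a moment ratio condition, our number of discards is optimal up to absolute constants, jointly in all parameters (Theorem 6).
- For Wishart covariance estimates, we give nearly coinciding necessary and sufficient conditions, and the exact threshold for large $M$ (Theorem 2 and Corollary 3).

These results concern optimal values, not the out-of-sample cost of the computed decision. The constants in Section 3 are large and have not been optimized. Section 2 treats portfolio optimization, Section 3 treats general convex programs, and Section 4 concludes. Longer proofs are in the appendices.

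### 1.3. Notations

Throughout, $\mathcal X$ is a convex set whose affine hull has dimension $d\ge1$. The cost $f(x,\xi)$ is finite and convex in $x\in\mathcal X$, and integrable in $\xi$. The scenarios $\xi_1,\dots,\xi_M$, $M\ge2$, are i.i.d. copies of $\xi$. We write $F(x)=\mathbb E f(x,\xi)$ and assume that $v^*=\inf_{\mathcal X}F$ is finite. For $k\in\{1,\dots,M\}$, let
$$r=M-k,\qquad \beta=r/M.$$

For $z\in\mathbb R^M$ and $0\le j\le r$, let $T_j(z)$ be the average of the entries of $z$ ranked $j+1,\dots,j+k$ in decreasing order. For an integrable $Z$ with quantile function $Q$, let $\mathrm{CVaR}_\beta(Z)=(1-\beta)^{-1}\int_\beta^1Q(u)\,du$. This functional is convex and monotone (Rockafellar & Uryasev (2002)). The DCVaR and CVaR values are
$$v^k=\inf_{x\in\mathcal X}T_0\big(f(x,\xi_1),\dots,f(x,\xi_M)\big),\qquad v^\beta_{\rm CVaR}=\inf_{x\in\mathcal X}\mathrm{CVaR}_\beta(f(x,\xi)).$$
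The SAA value is $v_{\rm SAA}=v^M$. The *upper bound property* is the inequality $\mathbb E[v^k]\ge v^*$. Since $v^k$ is nonincreasing in $k$, the property persists as $r$ grows. If $f\ge0$, then
$$v^k\le v_{\rm SAA}/(1-\beta).\tag{1}$$
Finally, $z_\pm=\max\{\pm z,0\}$ and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$.

## 2. DCVaR robust portfolio optimization

### 2.1. Problem setup

There are $S$ assets. Each scenario is a positive semidefinite covariance estimate $\Sigma_m$ with mean $\Sigma$, the cost is $x^\top\Sigma_mx$, and $\mathcal X$ is a closed convex subset of $\{x:1^\top x=1\}$. The upper bound property can already fail in this model.

**Proposition 1.** *For every $M$ there is a long-only problem with two assets such that $\mathbb E[v^k]\le v^*/2<v^*$ for all $k\in\{1,\dots,M\}$.*

*Proof.* Let $p=M^{-2}$. For $i=1,2$, let $\Sigma_m=p^{-1}e_ie_i^\top$ with probability $p$, and let $\Sigma_m=0$ otherwise. Then $\Sigma=I$ and $v^*=1/2$. If the $i$-th matrix is absent from the sample, the portfolio $e_i$ has zero cost in every scenario. Both matrices appear with probability at most $M^2p^2$, and the equally weighted portfolio never costs more than $1/(4p)$. Hence $\mathbb E[v^k]\le M^2p/4=1/4$. □

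### 2.2. Choice of $k$ for Wishart estimates

Mitchell & Nguyen generate covariance estimates by, among other methods, sampling from a Wishart distribution. Here the bias can be computed almost exactly. Let $A_k$ be the expected average of the $k$ largest among $M$ independent $\chi^2_n/n$ variables, and put
$$\Lambda=Mn(1-1/A_k).$$

**Theorem 2.** *Let $n\Sigma_m$ be Wishart with an integer number $n\ge1$ of degrees of freedom and a positive definite scale matrix $\Sigma$. Then*
$$\mathbb E[v^k]\ge\Big(1-\frac d{kn}\Big)_+A_k\,v^*.$$
*If $\mathcal X$ is affine, then also*
$$\mathbb E[v^k]\le\Big(1-\frac d{Mn}\Big)_+A_k\,v^*.$$
*Thus the upper bound property holds for every $\mathcal X$ if $d\le(1-\beta)\Lambda$, and it fails for affine $\mathcal X$ if $d>\Lambda$.*

The affine case includes the budget-constrained problem with short sales, where $d=S-1$.

**Corollary 3.** *In the setting of Theorem 2, the upper bound property fails for affine $\mathcal X$ whenever $r\le d/n$. For $r=\lfloor d/n\rfloor+1$ it holds for every $\mathcal X$ and $\Sigma$, once $M$ exceeds a number depending only on $d$ and $n$.*

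*Proof.* If $r=0$, then $\Lambda=0<d$. For $r\ge1$, let $\ell>0$ be the expected sum of the $r$ smallest of the $M$ variables. Then $A_k=(M-\ell)/(M-r)$, so
$$\Lambda=\frac{nM(r-\ell)}{M-\ell}<nr.$$
For fixed $r$, dominated convergence gives $\ell\to0$ as $M\to\infty$. Hence $(1-\beta)\Lambda\to nr$. □

For $k=M-1$, the two thresholds in Theorem 2 differ by less than $n/M$. As an illustration, take $M=500$ and $n=119$. A chi-square approximation gives $\ell\approx0.65$ and $\Lambda\approx41$. One discard is then enough for a 30-stock index, which is consistent with the experiments of Mitchell & Nguyen. It is not enough for 50 stocks with short sales.

## 3. Finite-sample analysis

We now turn to general convex costs.

### 3.1. Assumptions

Define the mean excess cost and the normalized excess cost of a decision by
$$N(x)=\mathbb E\,(f(x,\xi)-v^*)_+,\qquad Y_x=\frac{(f(x,\xi)-v^*)_+}{N(x)},$$
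with $Y_x=0$ if $N(x)=0$. In Proposition 1, the excess cost comes entirely from events that the sample rarely contains. Our first condition limits this behavior.

**Tail condition.** For $\varepsilon\in(0,1)$, a number $B\ge1/\varepsilon$ is an *$\varepsilon$-truncation level* if
$$\mathbb E\min\{Y_x,\ Y_x^2/B\}\le\varepsilon\quad\text{for all }x\in\mathcal X.\tag{2}$$

Only upper tails enter (2), and the scale of the cost may vary arbitrarily with $x$. Truncation levels exist for every $\varepsilon$ whenever the family $(Y_x)$ is uniformly integrable. If $\|Y_x\|_q\le\kappa$ for all $x$, with $1<q\le2$ and $\kappa\ge1$, then the inequality $\min\{y,y^2/B\}\le y^qB^{1-q}$ shows that we may take
$$B=(\kappa^q/\varepsilon)^{1/(q-1)}.\tag{3}$$

A second obstruction is a riskless optimal decision. If $N(x)=0$ for some $x$, then $v^k\le v^*$ almost surely for every $k$. Our second condition excludes this case when $v^*>0$.

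**Margin condition.** The cost $f$ is nonnegative, and for some $K\ge1$ we have $N(x)\ge v^*/K$ for all $x\in\mathcal X$.

### 3.2. The DCVaR robust optimal value as an upper bound

Let $\Delta_\beta=v^\beta_{\rm CVaR}-v^*\ge0$. We begin with a confidence bound, which needs neither nonnegativity nor a margin.

**Proposition 4.** *Let $0<\beta\le1/2$ and $0<\eta\le1$, and let $B$ be an $(\eta\beta/1024)$-truncation level. Then*
$$\mathbb P\Big(v^k<v^*+(1-\tfrac\eta2)\Delta_\beta\Big)\le10\Big(\frac{288}\eta\Big)^d\exp\Big(-\frac{\eta r}{128B}\Big).$$

The next theorem is the corrected upper bound property. It also gives the size of the bias.

**Theorem 5.** *Under the hypotheses of Proposition 4 and the margin condition, suppose that*
$$r\ge\frac{128B}\eta D_\eta,\qquad\text{where } D_\eta=(d+1)\log\frac{288}\eta+\log K.\tag{4}$$
*Then*
$$v^*+(1-\eta)\Delta_\beta\le\mathbb E[v^k]\le v^*+\Delta_\beta,$$
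*and $\beta v^*/K\le\Delta_\beta\le2\beta v^*$. In particular, if the margin condition holds and $\sup_x\|Y_x\|_q\le\kappa$ with $1<q\le2$ and $\kappa\ge1$, these conclusions hold whenever*
$$\frac{1024\,\kappa}\eta\Big(\frac{D_\eta}M\Big)^{1-1/q}\le\beta\le\frac12.\tag{5}$$

### 3.3. The optimal number of discarded scenarios

Consider the class of problems of dimension at most $d$ that satisfy the margin condition with constant $K$ and have $\sup_x\|Y_x\|_q\le\kappa$. Let $r^*$ be the smallest $r\in\{0,\dots,M-1\}$ for which the upper bound property holds throughout the class. Put $r^*=M$ if there is no such $r$.

**Theorem 6.** *There are absolute constants $c,C>0$ such that, for all $M\ge2$, $d\ge1$, $q\in(1,2]$, $\kappa\ge8$ and $K\ge6$,*
$$c\ \le\ \frac{r^*}{\min\{M,\ \kappa M^{1/q}(d+\log K)^{1-1/q}\}}\ \le\ C.$$

The example that forces the dependence on $d$ is a long-only minimum variance problem with position limits. The $M$-independent threshold of Corollary 3 therefore does not extend to arbitrary covariance estimates.

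For $q=2$ and fixed $\kappa$ and $K$, the threshold has order $\min\{M,\sqrt{dM}\}$. Higher moments do not reduce this order, even for a single problem held fixed as $M$ grows.

**Proposition 7.** *For every $d$ there is a problem with costs affine in $x$, with $0\le f\le3$, $Y_x\le6$ and margin constant $K=6$, such that $\mathbb E[v^k]<v^*$ whenever $M\ge d$ and $r<\sqrt{dM}/6$.*

### 3.4. Optimality gap

Under the hypotheses of Theorem 5, the downward bias of SAA and inequality (1) give
$$\mathbb E[v_{\rm SAA}]\le v^*\le\mathbb E[v^k],\qquad \mathbb E[v^k]-\mathbb E[v_{\rm SAA}]\le2\beta v^*.$$
Take $q=2$, $\eta=1$, and the smallest $r$ allowed by (5), assuming $M$ is large enough for one to exist. The resulting bracket has relative width $O\big(\kappa\sqrt{(d+\log K)/M}\big)$. This recovers the rate $M^{-1/2}$ stated by Mitchell & Nguyen, at a value of $k$ for which the bracket does contain $v^*$.

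Theorem 5 also gives the leading term of the bias. Fix a problem in the class of Section 3.3 with $v^*>0$, and let $r/M^{1/q}\to\infty$ with $r\le M/2$. Then (5) eventually holds for each $\eta$, so
$$\frac{\mathbb E[v^k]-v^*}{v^\beta_{\rm CVaR}-v^*}\longrightarrow1.$$

## 4. Conclusions

Removing the single best scenario does not in general turn SAA into an upper bound. For nonnegative convex costs with a bounded moment ratio and a positive margin, we have found the necessary number of discards up to absolute constants. With second moments it has order $\sqrt{dM}$, so the discarded fraction can still vanish as the sample grows. Wishart covariance estimates are much more favorable: for large $M$, it suffices that the discarded estimates carry more than $d$ degrees of freedom in total.

## References

Anderson, E., & Philpott, A. (2022). Improving sample average approximation using distributional robustness. *INFORMS Journal on Optimization*, 4, 90–124.

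Blum, A., & Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*, 35, 193–205.

Carmon, D., Livni, R., & Yehudayoff, A. (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

Duchi, J. C., Glynn, P. W., & Namkoong, H. (2021). Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research*, 46, 946–969.

Duchi, J. C., & Namkoong, H. (2019). Variance-based regularization with convex objectives. *Journal of Machine Learning Research*, 20(68), 1–55.

El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: Risk underestimation. *The Annals of Statistics*, 38, 3487–3566.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. arXiv:1608.04414.

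Guigues, V., Juditsky, A., & Nemirovski, A. (2017). Non-asymptotic confidence bounds for the optimal value of a stochastic program. *Optimization Methods and Software*, 32, 1033–1058.

Lam, H., & Zhou, E. (2017). The empirical likelihood approach to quantifying uncertainty in sample average approximation. *Operations Research Letters*, 45, 301–307.

Lugosi, G., & Mendelson, S. (2021). Robust multivariate mean estimation: The optimality of trimmed mean. *The Annals of Statistics*, 49, 393–410.

Mak, W.-K., Morton, D. P., & Wood, R. K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24, 47–56.

Markowitz, H. (1952). Portfolio selection. *The Journal of Finance*, 7, 77–91.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM*, 62(3), Article 21.

Mitchell, D., & Nguyen, P. A. (n.d.). Conditional Value-at-Risk robust optimization. Preprint.

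Mulumudi, D. K., Manupriya, P., Aminian, G., & Raj, A. (2026). On the generalization and robustness in Conditional Value-at-Risk. arXiv:2602.18053.

Rockafellar, R. T., & Uryasev, S. (2002). Conditional Value-at-Risk for general loss distributions. *Journal of Banking and Finance*, 26, 1443–1471.

Rogers, C. A., & Shephard, G. C. (1957). The difference body of a convex body. *Archiv der Mathematik*, 8, 220–233.

Tsang, M. Y., & Shehadeh, K. S. (2024). On the trade-off between distributional belief and ambiguity: Conservatism, finite-sample guarantees, and asymptotic properties. arXiv:2410.19234.

## Appendix A. Proof of Theorem 2.

*Proof.* Let $x^*$ minimize $x^\top\Sigma x$ over $\mathcal X$. Since $0\notin\mathcal X$, we have $v^*>0$, and we rescale so that $v^*=1$. The linear span of $\Sigma^{1/2}\mathcal X$ has dimension $d+1$. Choose an orthonormal basis $u_0,\dots,u_d$ of this span with $u_0=\Sigma^{1/2}x^*$. Optimality gives $x^\top\Sigma x^*\ge1$ on $\mathcal X$, so every feasible $x$ satisfies
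$$\Sigma^{1/2}x=c\Big(u_0+\sum_{i=1}^dz_iu_i\Big)\quad\text{for some }c\ge1,\ z\in\mathbb R^d.$$
If $\mathcal X$ is affine, then $c=1$ and every $z$ occurs.

Write $n\Sigma_m=\Sigma^{1/2}R_m^\top R_m\Sigma^{1/2}$, where the $R_m$ are independent $n\times S$ standard Gaussian matrices. Put $g_m=R_mu_0$ and $C_m=R_m[u_1\cdots u_d]$. All their entries are independent standard Gaussians, and
$$n\,x^\top\Sigma_mx=c^2|g_m+C_mz|^2.$$

*Lower bound.* Let $I$ index the $k$ largest values of $|g_m|$, and stack the corresponding blocks into $g_I$ and $C_I$. Then
$$kn\,v^k\ge\min_z|g_I+C_Iz|^2.$$
The set $I$ depends only on $(g_m)$. Conditionally on $(g_m)$, the column space of $C_I$ is therefore a uniformly distributed subspace of $\mathbb R^{kn}$ of dimension $\min\{d,kn\}$. The conditional mean of the right side is $(1-d/(kn))_+|g_I|^2$. Since $\mathbb E|g_I|^2=knA_k$, the lower bound follows.

*Upper bound.* Stack all $M$ blocks into $g$ and $C$, and let $e=g+C\hat z$ be the least squares residual. For $y\in\mathbb R^{Mn}$ with blocks $y_m$, put $\Phi(y)=T_0(|y_1|^2,\dots,|y_M|^2)/n$. If $\mathcal X$ is affine, then $v^k\le\Phi(e)$.

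The law of $(g,C)$ is invariant under orthogonal maps of $\mathbb R^{Mn}$, and hence so is the law of $e$. Thus $e$ and $g$ are each distributed as their length times an independent uniform unit vector. As $\Phi$ is homogeneous of degree two,
$$\mathbb E\Phi(e)=\frac{\mathbb E|e|^2}{\mathbb E|g|^2}\,\mathbb E\Phi(g)=\Big(1-\frac d{Mn}\Big)_+A_k.$$
The last assertion of the theorem follows by comparing each bound with $1$. □

## Appendix B. Proof of Proposition 4.

The proof uses three lemmas. The first collects facts about quantiles. The second estimates a slightly trimmed DCVaR at one decision. The third passes from single decisions to the optimal value.

**Lemma 8.** *Let $Z$ be integrable with $\mathbb EZ\ge0$ and quantile function $Q$, and let $G(u)=\int_u^1Q$. For $0<b\le\beta\le1/2$,*
$$\max\{\beta\,\mathbb EZ_+,\ \tfrac12\mathbb EZ\}\le G(\beta)\le\mathbb EZ_+,\qquad \frac b\beta G(\beta)\le G(b)\le\mathbb EZ_+,\qquad Q(b)_-\le\frac{G(b)}b.$$

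*Proof.* The function $G$ is concave on $[0,1]$, with $G(0)=\mathbb EZ\ge0$ and $G(1)=0$. Its maximum is $\mathbb EZ_+$. Interpolating between a maximizer and an endpoint gives $G(\beta)\ge\min\{\beta,1-\beta\}\mathbb EZ_+$. Concavity also gives $G(\beta)\ge(1-\beta)G(0)$ and $G(b)\ge(b/\beta)G(\beta)$. Finally, $G(b)\ge0$ and $G(b)=\mathbb EZ-\int_0^bQ\ge-bQ(b)$. □

**Lemma 9.** *Let $Z$ and $\beta$ be as in Lemma 8, with $\mathbb EZ_+=1$. Let $0<\zeta\le1/128$, $B\ge1/(\zeta\beta)$ and $\beta\le\gamma\le G(\beta)$, and assume*
$$\mathbb E\min\{Z_+,Z_+^2/B\}\le\zeta\beta.\tag{B.1}$$
*Put $t=\zeta\gamma M/B$ and $j=\lfloor3t\rfloor$. Then $j\le r$, and i.i.d. copies $Z_1,\dots,Z_M$ satisfy*
$$\mathbb P\Big(\big|T_j(Z_1,\dots,Z_M)-\mathrm{CVaR}_\beta(Z)\big|>16\zeta\,\mathrm{CVaR}_\beta(Z)\Big)\le5e^{-t}.$$

*Proof.* Write $G=G(\beta)$ and $T=T_j(Z_1,\dots,Z_M)$, so that $\mathrm{CVaR}_\beta(Z)=MG/k$. Since $\beta\le\gamma\le G\le1$, we have
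$$t\le\zeta^2r,\qquad j\le\zeta r,\qquad Bt\le\zeta MG.$$
Also $\mathbb EZ_-\le1$. By (B.1), each of the quantities $B\,\mathbb P(Z>B)$, $\mathbb E(Z-B)_+$ and $\mathbb E[\min\{Z_+,B\}^2]/B$ is at most $\zeta\beta$.

For i.i.d. square integrable variables $V_m\le B$, Markov's inequality and the bound $e^y\le1+y+y^2$ for $y\le1$ give
$$\mathbb P\Big(\sum_mV_m>M\big(\mathbb EV_1+\mathbb EV_1^2/B\big)+Bt\Big)\le e^{-t}.\tag{B.2}$$

*Upper estimate.* The number of indices with $Z_m>B$ is binomial with mean at most $t$. It exceeds $3t$ with probability at most $e^{(e-1)t-3t}\le e^{-t}$.

Let $\tau=Q(\beta)$. Then $\tau\le2\le B$, because $(1-\beta)\tau\le G\le1$. Put $V=\max\{\min\{Z,B\},\tau\}$. If at most $j$ observations exceed $B$, then
$$kT\le kT_0(V_1,\dots,V_M)\le\sum_mV_m-r\tau.$$
We have $\mathbb EV\le\beta\tau+G$ and $V^2\le\min\{Z_+,B\}^2+\tau_+^2+\tau_-Z_-$. Lemma 8 gives $\tau_-\le G/\beta$, so
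$$\mathbb EV^2/B\le\zeta\beta+\max\{4\zeta\beta,\zeta G\}\le5\zeta G.$$
By (B.2), $kT\le(1+6\zeta)MG$ with probability at least $1-2e^{-t}$.

*Lower estimate.* Represent $Z_m=Q(U_m)$ with independent uniform variables $U_m$. Put $b=(1-3\zeta)\beta$ and $\nu=\#\{m:U_m>b\}$. The variable $M-\nu$ is binomial with mean $(1-3\zeta)r$. By Bernstein's inequality, it is within $2\zeta r$ of its mean except with probability at most $2e^{-\zeta^2r}\le2e^{-t}$. In that case, since $r\le k$,
$$k+j\le\nu\le(1+5\zeta)k.\tag{B.3}$$

Let $W=\min\{Z,B\}\mathbf 1\{U>b\}$. Lemma 8 gives $-W\le Q(b)_-\le G(b)/b\le2/\beta\le B$. Moreover,
$$\mathbb EW\ge G(b)-\zeta\beta,\qquad \frac{\mathbb EW^2}B\le\zeta\beta+\frac{Q(b)_-\,\mathbb EZ_-}B\le\zeta\beta+2\zeta G(b).$$
Apply (B.2) to $-W$ and use $G(b)\ge(1-3\zeta)G$. With probability at least $1-e^{-t}$,
$$\sum_mW_m\ge M\big[(1-2\zeta)G(b)-2\zeta\beta-\zeta G\big]\ge(1-8\zeta)MG.$$
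The observations with $U_m>b$ are the $\nu$ largest. Removing the top $j$ of them lowers the truncated sum by at most $jB\le3\zeta MG$. Hence the observations ranked $j+1,\dots,\nu$ have sum at least $(1-11\zeta)MG>0$. By (B.3), $T$ is at least their average, so
$$T\ge\frac{1-11\zeta}{1+5\zeta}\cdot\frac{MG}k\ge(1-16\zeta)\frac{MG}k.$$
The exceptional probabilities add up to at most $5e^{-t}$. □

**Lemma 10.** *Let $h(x)\in\mathbb R^M$ be a random vector whose coordinates are finite convex functions of $x\in\mathcal X$. Let $\Gamma$ be a deterministic finite convex function on $\mathcal X$ with $\delta=\inf\Gamma>0$. Fix $0\le j\le r$ and $0<\lambda\le1/8$, and suppose that*
$$\mathbb P\big(|T_j(h(x))-\Gamma(x)|>\lambda\Gamma(x)\big)\le p\quad\text{for every }x\in\mathcal X.$$
*Then*
$$\mathbb P\Big(\inf_{x\in\mathcal X}T_0(h(x))<(1-4\lambda)\delta\Big)\le2(36/\lambda)^dp.$$

*Proof.* The trimmed statistic $T_j$ need not be convex, but it has the representation
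$$T_j(z)=\min_{|J|=j}\ \max_{|I|=k,\ I\cap J=\emptyset}\ \frac1k\sum_{m\in I}z_m.$$
Taking $J$ optimal for $h(w)$ shows that, for $x,w\in\mathcal X$ and $s\in[0,1]$,
$$T_j\big(h(sx+(1-s)w)\big)\le s\,T_0(h(x))+(1-s)\,T_j(h(w)).\tag{B.4}$$

Identify the affine hull of $\mathcal X$ with $\mathbb R^d$. A finite convex function has the same infimum on $\mathcal X$ as on its interior, where it is continuous. The interior is an increasing union of compact convex bodies. On each of them the infimum of $\Gamma$ is at least $\delta$, and the events in the conclusion, with $\delta$ held fixed, increase to the event for $\mathcal X$. We may thus assume that $\mathcal X$ is a compact convex body and that $h$ and $\Gamma$ are continuous. In particular, $h$ is jointly measurable.

Let $x_0$ minimize $\Gamma$, and define
$$L=\{x\in\mathcal X:\Gamma(x)\le2\delta\},\qquad L'=\{x\in\mathcal X:\Gamma(x)\le4\delta\},\qquad R=x_0+3(L'-L').$$
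The set $L$ has nonempty interior and lies in $R$. Convexity gives $x_0+(L'-x_0)/3\subseteq L$. The inequality of Rogers & Shephard (1957) states that $\operatorname{vol}(L'-L')\le\binom{2d}d\operatorname{vol}(L')$ for a convex body $L'\subset\mathbb R^d$. Since $\binom{2d}d\le4^d$, we obtain $\operatorname{vol}(R)\le36^d\operatorname{vol}(L)$.

Call $y\in\mathcal X$ *good* if $|T_j(h(y))-\Gamma(y)|\le\lambda\Gamma(y)$, and *bad* otherwise. By Fubini's theorem and Markov's inequality, except with probability at most $2(36/\lambda)^dp$,
$$\operatorname{vol}\{y\in R\cap\mathcal X:y\text{ is bad}\}<\tfrac12\lambda^d\operatorname{vol}(L).\tag{B.5}$$

Assume (B.5), fix any $x\in\mathcal X$, and put $L_s=sx+(1-s)L\subseteq\mathcal X$. Suppose that $s\le1-\lambda$ and $L_s\subseteq R$. Less than half of $L$ is bad. Likewise, less than half of $L$ is mapped to a bad point by $w\mapsto sx+(1-s)w$. Hence there is $w\in L$ such that both $w$ and $y=sx+(1-s)w$ are good. By (B.4),
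$$s\,T_0(h(x))\ge(1-\lambda)\Gamma(y)-2(1-s)(1+\lambda)\delta.\tag{B.6}$$
Note also that if $L_s$ meets $L'$, then $L_s\subseteq x_0+2(L'-L')\subseteq R$. We distinguish two cases.

If $L_{1-\lambda}$ meets $L'$, take $s=1-\lambda$. Since $\Gamma(y)\ge\delta$, inequality (B.6) gives
$$T_0(h(x))\ge\Big(1-\frac{2\lambda(1+\lambda)}{1-\lambda}\Big)\delta\ge(1-4\lambda)\delta.$$

Otherwise, $L_0$ meets $L'$ and $L_{1-\lambda}$ does not. There are then arbitrarily close $s',s\in[0,1-\lambda]$ such that $L_{s'}$ meets $L'$ and $L_s$ does not. Every point of $L_s$ is within $|s-s'|\operatorname{diam}\mathcal X$ of $L_{s'}$, and $L'-L'$ is a neighborhood of $0$. So we can choose them with $L_s\subseteq R$. Now $s>0$ and $\Gamma(y)>4\delta$. As $4(1-\lambda)\ge2(1+\lambda)$, inequality (B.6) gives $T_0(h(x))\ge2\delta$. □

*Proof of Proposition 4.* Put
$$\zeta=\frac\eta{128},\qquad \varepsilon=\frac{\zeta\beta}8,\qquad t_0=\frac{\eta r}{128B},\qquad H=10\Big(\frac{288}\eta\Big)^d.$$
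Fix $\theta<v^*$. Let $a=v^*-\theta$, $Z_x=f(x,\xi)-\theta$ and $N_\theta(x)=\mathbb E(Z_x)_+$. Then $\mathbb EZ_x\ge a$ and $N_\theta(x)\ge\max\{N(x),a\}$.

We first check that the tail condition survives this shift. For $z\ge0$ and $u>0$, let $\varphi_u(z)=\min\{z,z^2/u\}$. This function is nondecreasing in $z$, nonincreasing in $u$, and satisfies $\varphi_u(2z)\le4\varphi_u(z)$. Hence $\varphi_u(z+a)\le4\varphi_u(z)+4\varphi_u(a)$. With $u=BN_\theta(x)$, condition (2) and $B\ge1/\varepsilon$ give
$$\mathbb E\varphi_u((Z_x)_+)\le4\varepsilon N(x)+\frac{4a^2}{BN_\theta(x)}\le\zeta\beta N_\theta(x).$$
Thus $Z_x/N_\theta(x)$ satisfies (B.1).

Let $\gamma\ge\beta$ be any number such that
$$(1-\beta)\mathrm{CVaR}_\beta(Z_x)\ge\gamma N_\theta(x)\quad\text{for all }x\in\mathcal X.\tag{B.7}$$
Lemma 9 applies to each $Z_x/N_\theta(x)$, with the same $t=t_0\gamma/\beta$ and the same $j$. Its conclusion is scale invariant. We may therefore apply Lemma 10 with $h_m(x)=f(x,\xi_m)-\theta$, $\Gamma(x)=\mathrm{CVaR}_\beta(Z_x)$ and $\lambda=16\zeta=\eta/8$. This yields
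$$\mathbb P\Big(v^k<\theta+(1-\tfrac\eta2)(v^\beta_{\rm CVaR}-\theta)\Big)\le He^{-t_0\gamma/\beta}.\tag{B.8}$$
By Lemma 8, (B.7) always holds with $\gamma=\beta$. As $\theta\uparrow v^*$, the events in (B.8) increase to the event in the proposition. □

## Appendix C. Proof of Theorem 5.

*Proof.* Fix $x$ and let $\tau$ be the $\beta$-quantile of $f(x,\xi)$. Then
$$kv^k\le\sum_m\max\{f(x,\xi_m),\tau\}-r\tau,$$
and the right side has mean $k\,\mathrm{CVaR}_\beta(f(x,\xi))$. Taking the infimum over $x$ gives $\mathbb E[v^k]\le v^*+\Delta_\beta$.

Lemma 8 and the margin condition give $\Delta_\beta\ge\beta v^*/K$. Since $f\ge0$, we also have $v^\beta_{\rm CVaR}\le v^*/(1-\beta)$, so $\Delta_\beta\le2\beta v^*$.

For the lower bound, keep the notation of the proof of Proposition 4. Condition (4) says that $t_0\ge D_\eta$, and $D_\eta\ge1$. Proposition 4 gives
$$\mathbb E(v^k-v^*)_+\ge\big(1-\tfrac\eta2-He^{-t_0}\big)\Delta_\beta.\tag{C.1}$$

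It remains to bound $\mathbb E(v^*-v^k)_+$, which vanishes if $v^*=0$. Let $v^*>0$, $s\in(0,1]$ and $\theta=(1-s)v^*$. Then $(Z_x)_+\le f(x,\xi)$, and so
$$\mathbb EZ_x=F(x)-(1-s)v^*\ge sF(x)\ge sN_\theta(x).$$
By Lemma 8, (B.7) holds with $\gamma=\max\{\beta,s/2\}$. Since $v^k\ge0$, inequality (B.8) yields
$$\begin{aligned}\mathbb E(v^*-v^k)_+&=v^*\int_0^1\mathbb P\big(v^k<(1-s)v^*\big)\,ds\\&\le v^*H\int_0^\infty e^{-t_0\max\{1,\,s/(2\beta)\}}\,ds\\&\le4\beta v^*He^{-t_0}\le4KHe^{-t_0}\Delta_\beta.\end{aligned}\tag{C.2}$$
From $t_0\ge D_\eta$ we get $(1+4K)He^{-t_0}\le50\eta/288\le\eta/2$. Subtracting (C.2) from (C.1) proves $\mathbb E[v^k]-v^*\ge(1-\eta)\Delta_\beta$.

Finally, take $B$ from (3) with $\varepsilon=\eta\beta/1024$. Then (4) is equivalent to
$$(\eta\beta)^q\ge1024\,\kappa^q(128D_\eta/M)^{q-1},$$
which follows from (5). □

## Appendix D. Proof of Theorem 6.

*Proof.* Put $u=\kappa((d+\log K)/M)^{1-1/q}$. We must show that $r^*$ has order $M\min\{1,u\}$.

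*Upper bound.* We have $D_1\le12(d+\log K)$. With $C_0=12\cdot1024$, Theorem 5 at $\eta=1$ gives the upper bound property whenever $C_0u\le\beta\le1/2$. If $C_0u\le1/4$, take $r=\lceil C_0uM\rceil$. Since $uM\ge1$, this satisfies $r\le2C_0uM\le M/2$. Otherwise use $r^*\le M$. In both cases $r^*\le4C_0M\min\{1,u\}$.

*Lower bound.* For $h>0$, define
$$\alpha=\min\Big\{\frac12,\frac h{6M}\Big\},\qquad a=\min\Big\{\frac12,\frac\kappa8\alpha^{1-1/q}\Big\},\qquad b=\frac a\alpha.$$
Since $\kappa\ge8$ and $1-1/q\le1/2$,
$$a\ge\min\Big\{\frac12,\frac\kappa{20}\Big(\frac hM\Big)^{1-1/q}\Big\}.\tag{D.1}$$
Let $\sigma$ be uniform on $\{0,2\}$, and let $\chi$ be an independent Bernoulli variable with mean $\alpha$. Then
$$\|1+b\chi\|_q\le1+b\alpha^{1/q}\le1+\kappa/8\le\kappa/4.\tag{D.2}$$
We construct two problems in the class. For each, the upper bound property fails whenever $\beta<a/9$.

*First problem: $h=d+1$.* Take $S=d+1$ assets and $\mathcal X=\{x:1^\top x=1,\ 0\le x_i\le2/S\}$. Let $J$ be uniform on $\{1,\dots,S\}$ and independent of $(\sigma,\chi)$. The covariance estimate $\sigma11^\top+b\chi(S/2)^2e_Je_J^\top$ gives the cost
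$$f(x,\xi)=\sigma+b\chi\,(Sx_J/2)^2.$$
Here $F(x)=1+aS|x|^2/4$, so $v^*=1+a/4\le9/8$. The event $\sigma=2$ shows that $N(x)\ge1/4\ge v^*/6$. Also $(f-v^*)_+\le1+b\chi$. By (D.2), the problem belongs to the class.

Let $\nu=\sum_m\chi_m$. If $\nu\le S/2$, then at least $S/2$ assets lie outside $\{J_m:\chi_m=1\}$. Equal weights on those assets are feasible and make the second term of every sampled cost vanish. If $\nu>S/2$, use equal weights on all assets; in this case $\nu-1\ge\lfloor S/2\rfloor\ge S/3$. Therefore
$$\mathbb E[v_{\rm SAA}]\le1+\frac b{4M}\cdot\frac3S\,\mathbb E[\nu(\nu-1)]\le1+\frac a4\cdot\frac{3\alpha M}S\le1+\frac a8.$$
If $\beta<a/9$, then $(1-\beta)v^*>1+a/8$. By (1), $\mathbb E[v^k]<v^*$.

*Second problem: $h=\log K$, for $K\ge64$.* Let $\rho=6/K$ and $\mathcal X=[\rho,1]$, and set
$$f(x,\xi)=1+xZ,\qquad Z=\frac{\sigma+b\chi}{1+a}-1.$$
Then $f\ge0$, $\mathbb EZ=0$ and $v^*=1$. The variable $(\sigma+b\chi-1-a)_+$ has mean at least $1/4$ and is at most $1+b\chi$. Hence $N(x)\ge\rho/6=1/K$, and by (D.2) the problem belongs to the class.

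Let $T=T_0(Z_1,\dots,Z_M)$, and let $E$ be the event that every $\chi_m$ is zero. Choosing $x=1$ on $E$ and $x=\rho$ elsewhere gives
$$v^k-1\le\rho T+(1-\rho)T\mathbf 1_E.$$
Since $1+Z_m\ge0$, we have $1+T\le k^{-1}\sum_m(1+Z_m)$. For $\beta<a/9$ it follows that
$$\mathbb ET\le\frac\beta{1-\beta}<\frac a8,\qquad \mathbb E[T\mid E]\le\frac1{(1-\beta)(1+a)}-1\le\frac1{1+a/2}-1\le-\frac a8.$$
Moreover, $\mathbb P(E)=(1-\alpha)^M\ge e^{-2\alpha M}\ge K^{-1/3}\ge\rho/(1-\rho)$. Therefore
$$\mathbb E[v^k]-1<\frac a8\big(\rho-(1-\rho)\mathbb P(E)\big)\le0.$$

At least one of the available problems has $h\ge(d+\log K)/3$; when $K<64$, the first one does. That problem shows $r^*\ge aM/9$, and (D.1) completes the proof. □

## Appendix E. Proof of Proposition 7.

*Proof.* Let $\sigma$, $\omega$ and $J$ be independent and uniform on $\{0,2\}$, $\{-1,1\}$ and $\{1,\dots,d\}$, respectively. On $\mathcal X=[0,1]^d$, set
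$$f(x,\xi)=\sigma+\tfrac12+\omega\,(x_J-\tfrac12).$$
Then $0\le f\le3$, $v^*=3/2$ and $N(x)\ge1/4$. Hence $Y_x\le6$, and the margin condition holds with $K=6$.

Let $W_i=\sum_m\omega_m\mathbf 1\{J_m=i\}$. For $M\ge d$ we have $\mathbb EW_i^2=M/d$ and $\mathbb EW_i^4\le M/d+3(M/d)^2\le4(M/d)^2$. Hölder's inequality gives
$$\mathbb E|W_i|\ge\frac{(\mathbb EW_i^2)^{3/2}}{(\mathbb EW_i^4)^{1/2}}\ge\frac12\sqrt{M/d}.$$
Minimizing the SAA objective coordinate by coordinate, we obtain
$$\mathbb E[v_{\rm SAA}]=\frac32-\frac1{2M}\sum_{i=1}^d\mathbb E|W_i|\le\frac32\Big(1-\frac16\sqrt{d/M}\Big).$$
By (1), $\mathbb E[v^k]<3/2$ whenever $\beta<\sqrt{d/M}/6$. □
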